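# A Short Proof of the Convergence Rate of Payoff-based Generalized Nash Equilibrium Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the payoff-based algorithm of Tatarenko and Kamgarpour for strongly monotone games with shared linear inequality constraints. We derive its mean-square convergence rate from one drift inequality for a time-independent Lyapunov function. The proof uses no regularized equilibria, no preliminary boundedness argument, and no rank condition on the constraints. It covers all the original parameter choices, including the one with rate $O(t^{-4/7})$. For other choices in the same range, it yields every exponent below $2/3$.

## I. Introduction

In a generalized Nash equilibrium (GNE) problem, the players interact through their constraints as well as their costs. In payoff-based learning, they observe values of these functions but no derivatives. Tatarenko and Kamgarpour [1, Theorem 1] gave a convergence rate for learning a variational GNE (v-GNE) from such observations. This note gives a simpler proof of their theorem.

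With exact gradients, a standard way to analyze primal-dual methods is to add a primal-dual cross term to the squared distance from the solution. Qu and Li [3] do this for continuous-time optimization dynamics, and Bianchi, Benenati and Grammatico [4] for games with equality constraints. These works assume a constraint matrix of full row rank, as does the linear convergence result [5] for games with inequalities. Bin, Notarnicola and Parisini [6] treat the deterministic projected iteration with a nonlinear cross term. Saoud [7] combines a cross term with a Bregman remainder for continuous-time sparse optimization. Our Lyapunov function is of this last type.

In the payoff-based setting, [1] and its extension [2] compare the iterates with the solutions of a sequence of Tikhonov-regularized games. The proof in [1] bounds the bias and the motion of these solutions, shows that the iterates are almost surely bounded, and estimates the joint tracking error. It then extracts a faster rate for the primal error. Two points in that argument need repair. Its Step 3 treats the difference of two $O(\cdot)$ upper bounds as a term of smaller order. The proof of its Lemma 3 uses $\|K^\top u\|=\|K\|\|u\|$, which fails for general matrices.

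We compare the iterates directly with the equilibrium set of the unregularized game. Adding the complementarity gap to the usual cross term lets us handle the dual projection by completing a square, without distinguishing active from inactive constraints. The resulting drift inequality and its square give the rate. Apart from the existence of the equilibrium and its multipliers, the only outside result we need is Hoffman's bound for linear systems [8]. No lemma of [1] or [2] is used. Remark 1 specifies how the regularity hypothesis of [1] is read.

### A. Notations

We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean and induced matrix norms, and $\Pi_\Omega$ for the projection onto a closed convex set $\Omega$. The letters $c$ and $C$ denote positive deterministic constants that do not depend on time or on the current iterate. They may change from line to line. "For large $t$" means for all $t$ beyond a deterministic threshold.

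## II. Game Settings

Player $i\in[N]$ selects $a^i\in\mathbb R^{d_i}$ and has cost $J^i(a)$, where $a=[a^1,\dots,a^N]\in\mathbb R^D$. The shared constraint set and the pseudo-gradient are
$$\mathcal C=\{a:Ka\le l\},\qquad M(a)=[\nabla_{a^1}J^1(a),\dots,\nabla_{a^N}J^N(a)],$$
with $K\in\mathbb R^{n\times D}$ and $l\in\mathbb R^n$.

**Definition 1.** A point $a^*\in\mathcal C$ is a *v-GNE* if $\langle M(a^*),a-a^*\rangle\ge0$ for every $a\in\mathcal C$.

**Assumption 1.** Each $J^i$ is continuously differentiable on $\mathbb R^D$ and convex in $a^i$.

**Assumption 2.** For some $\nu>0$ and all $a,a'$, we have $\langle M(a)-M(a'),a-a'\rangle\ge\nu\|a-a'\|^2$.

**Assumption 3.** Some $\hat a$ satisfies $K\hat a<l$ in every coordinate (Slater's condition).

**Assumption 4.** The costs grow quadratically in the following sense: $M$ is $L$-Lipschitz, and $\|\nabla J^i(a)\|\le C(1+\|a\|)$ for all $a$ and $i$.

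**Remark 1.** In [1], Assumption 4 is written as $J^i(a)=O(\|a\|^2)$ and is used to mean the two properties above. Remark 2 of [1] identifies it with the first, and the proof of Lemma 6 of [1] takes it to give the second. Both hold when the costs have Lipschitz gradients, which is the setting announced in the introduction of [1]. We state them explicitly because a bound on the values of $J^i$ is not enough. Section V shows that the theorem would be false under that literal reading, even with Lipschitz $M$.

### A. Formulation with a dual player

Following [1], a dual player chooses $\lambda\in\mathbb R^n_+$, and the cost of player $i$ becomes
$$U^i(a,\lambda)=J^i(a)+\langle\lambda,Ka-l\rangle .$$

**Lemma 1.** *Under Assumptions 1–3, there is exactly one v-GNE $a^*$. Let $r=l-Ka^*\ge0$. The multiplier set*
$$\Lambda=\{\lambda\in\mathbb R^n_+:\ M(a^*)+K^\top\lambda=0,\ \langle r,\lambda\rangle=0\}$$
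*is a nonempty bounded polyhedron, and for all $\lambda\in\mathbb R^n_+$,*
$$\operatorname{dist}(\lambda,\Lambda)\le C\big(\|M(a^*)+K^\top\lambda\|+\langle r,\lambda\rangle\big).$$

The proof is in Appendix A.

### B. Lyapunov function properties

For a state $[\mu,\lambda]\in\mathbb R^D\times\mathbb R^n_+$, define
$$x=\mu-a^*,\qquad y=\lambda-\Pi_\Lambda\lambda,\qquad v=M(a^*)+K^\top\lambda,\qquad \rho=\langle r,\lambda\rangle\ge0 .$$
By Lemma 1,
$$v=K^\top y,\qquad \rho=\langle r,y\rangle,\qquad \|y\|\le C(\|v\|+\rho).\tag{1}$$
The squared distance to the equilibrium set and our Lyapunov function are
$$V=\|x\|^2+\|y\|^2,\qquad \Phi=V+\eta\big(\langle x,v\rangle+\rho\big),\qquad\text{where }\ \eta=\frac{\nu}{L^2+2\|K\|^2}.$$

**Lemma 2.** *Under Assumptions 1–4, $V\le2\Phi$. Moreover, for all $\varepsilon\in[0,1]$,*
$$\|x\|^2+\|v\|^2+\rho+\varepsilon\|y\|^2\ \ge\ c\big(\min\{\Phi,1\}+\varepsilon\Phi\big).$$

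The proof is in Appendix B.

## III. Payoff-based Learning Algorithm

*1) Algorithm iterates.* Fix $G,E,S>0$ and let
$$\gamma_t=Gt^{-g},\qquad \varepsilon_t=Et^{-e},\qquad \sigma_t=St^{-s},\qquad g,e,s>0.$$
From any $\mu(1)\in\mathbb R^D$ and $\lambda(1)\in\mathbb R^n_+$, the algorithm of [1] sets
$$\mu(t+1)=\mu(t)-\gamma_tm(t),\qquad \lambda(t+1)=\Pi_{\mathbb R^n_+}[\lambda(t)+\gamma_tq(t)].\tag{2}$$

*2) Action choice and gradient estimations.* The played action is $a(t)=\mu(t)+\sigma_t\xi(t)$, where the $\xi(t)$ are independent standard Gaussian vectors in $\mathbb R^D$. The update directions are
$$m^i(t)=\frac{U^i(a(t),\lambda(t))-U^i(\mu(t),\lambda(t))}{\sigma_t}\,\xi^i(t),\qquad q(t)=Ka(t)-l-\varepsilon_t\lambda(t).$$

*3) Properties of the gradient estimators.* Let $\mathbb E_t$ denote expectation given $\xi(1),\dots,\xi(t-1)$. Within one iteration we drop the index $t$ and mark values at time $t+1$ by the superscript $+$. In this notation,
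$$q=Kx-r+\sigma K\xi-\varepsilon\lambda.\tag{3}$$
Put $\zeta=\sqrt{1+V}\,(1+\|\xi\|)^3$, so that $\mathbb E_t\zeta^2\le C(1+V)$ and $\mathbb E_t\zeta^4\le C(1+V)^2$.

**Lemma 3.** *Under Assumptions 1–4, every iterate has finite moments of all orders, $\|m\|+\|q\|+\|\lambda\|\le C\zeta$, and*
$$\mathbb E_tm=M(\mu)-M(a^*)+v+b\qquad\text{with }\|b\|\le C\sigma .$$

The proof is in Appendix C.

## IV. Main Result

The first two steps of the proof show that $\Phi$ contracts at rate $\gamma_t$ on $\{\Phi\le1\}$ and at rate $\gamma_t\varepsilon_t$ everywhere, up to a small error. The third step uses the slower contraction to bound $\mathbb E\Phi^2$. This controls the contribution of $\{\Phi>1\}$, so the last step can use the faster contraction.

**Theorem 1.** *Suppose that Assumptions 1–4 hold and $0<e<\min\{g,\,2s,\,1-g\}$. Let $\kappa=\min\{g,2e,2s\}$. Then the game has a unique v-GNE $a^*$, and the iterates (2) satisfy*
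$$\mathbb E\|\mu(t)-a^*\|^2+\mathbb E\operatorname{dist}(\lambda(t),\Lambda)^2=O(t^{-\kappa}).$$

*Proof.* Lemma 1 gives existence and uniqueness. Write $\delta=\delta_t=t^{-\kappa}$. The conditions on the exponents give
$$\gamma+\varepsilon^2+\sigma^2\le C\delta,\qquad \delta=o(\varepsilon).$$

**Step 1. Change of $\Phi$ in one iteration.** The projection in (2) is nonexpansive and fixes $\Pi_\Lambda\lambda$, so $\|y^+\|\le\|\lambda^+-\Pi_\Lambda\lambda\|\le\|y+\gamma q\|$. Since $x^+=x-\gamma m$, Lemma 3 gives
$$V^+\le V-2\gamma\langle x,m\rangle+2\gamma\langle y,q\rangle+C\gamma^2\zeta^2.\tag{4}$$
With $\Delta=\lambda^+-\lambda$, the other part of $\Phi$ changes according to
$$\big(\langle x^+,v^+\rangle+\rho^+\big)-\big(\langle x,v\rangle+\rho\big)=-\gamma\langle v,m\rangle+\langle Kx^++r,\Delta\rangle.\tag{5}$$
The projection inequality $\langle\lambda+\gamma q-\lambda^+,\lambda-\lambda^+\rangle\le0$ reads $\|\Delta\|^2\le\gamma\langle q,\Delta\rangle$. Completing the square, and then using (3) and Lemma 3, we get
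$$\begin{aligned}
\langle Kx^++r,\Delta\rangle&\le\langle Kx^++r+q,\Delta\rangle-\frac{\|\Delta\|^2}{\gamma}\le\frac\gamma4\|Kx^++r+q\|^2\\
&=\frac\gamma4\|2Kx-\gamma Km+\sigma K\xi-\varepsilon\lambda\|^2\le2\gamma\|Kx\|^2+C\gamma\delta\zeta^2 .
\end{aligned}\tag{6}$$
The slack $r$ has cancelled, which is the reason for including $\rho$ in $\Phi$. By (4)–(6), there is a constant $C_0$ such that
$$0\le\Phi^+\le\Phi+\gamma Z,\qquad Z:=-\langle2x+\eta v,m\rangle+2\langle y,q\rangle+2\eta\|Kx\|^2+C_0\delta\zeta^2.\tag{7}$$

**Step 2. Drift inequality.** Lemma 3, strong monotonicity, and the bound $|\langle v,M(\mu)-M(a^*)\rangle|\le\frac12\|v\|^2+\frac12L^2\|x\|^2$ give
$$-\langle2x+\eta v,\mathbb E_tm\rangle\le-2\langle x,v\rangle-\Big(2\nu-\frac{\eta L^2}{2}\Big)\|x\|^2-\frac\eta2\|v\|^2+C\sigma(\|x\|+\|v\|).$$
From (1), (3) and the boundedness of $\Lambda$,
$$\begin{aligned}
2\langle y,\mathbb E_tq\rangle&=2\langle x,v\rangle-2\rho-2\varepsilon\|y\|^2-2\varepsilon\langle y,\Pi_\Lambda\lambda\rangle\\
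&\le2\langle x,v\rangle-2\rho-2\varepsilon\|y\|^2+C\varepsilon(\|v\|+\rho).
\end{aligned}$$
Insert these bounds in the definition of $Z$. The terms $\pm2\langle x,v\rangle$ cancel, and $\eta(L^2/2+2\|K\|^2)\le\nu$. Hence
$$\mathbb E_tZ\le-\nu\|x\|^2-\frac\eta2\|v\|^2-2\rho-2\varepsilon\|y\|^2+C\sqrt\delta\,(\|x\|+\|v\|+\rho)+C\delta(1+V).$$
For large $t$, Young's inequality and $\delta\to0$ bound the term containing $\sqrt\delta$ by $\frac\nu2\|x\|^2+\frac\eta4\|v\|^2+\rho+C\delta$. Lemma 2 then yields
$$\mathbb E_tZ\le-c\big(\min\{\Phi,1\}+\varepsilon\Phi\big)+C\delta(1+\Phi).$$
Since $\delta=o(\varepsilon)$, the term $C\delta\Phi$ can be absorbed by decreasing $c$. Thus, for large $t$,
$$\mathbb E_tZ\le-c\min\{\Phi,1\}-c\varepsilon\Phi+C\delta.\tag{8}$$

**Step 3. Convergence rate of $\mathbb E\Phi^2$.** By (1) and Lemma 3, $|Z|\le C(\sqrt V\zeta+\delta\zeta^2)$. Since $V\le2\Phi$, it follows that $\mathbb E_tZ^2\le C(\Phi+\Phi^2+\delta^2)$. Squaring (7) and using (8) and $\gamma\le C\delta$, we obtain
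$$\mathbb E_t(\Phi^+)^2\le(1-2c\gamma\varepsilon+C\gamma^2)\Phi^2+\gamma\Phi\big(C\delta-2c\min\{\Phi,1\}\big)+C\gamma\delta^2 .$$
For large $t$ we have $C\gamma\le c\varepsilon$ and $C\delta<2c$. The middle term is then positive only if $\Phi<C\delta/(2c)$, so it never exceeds $C^2\gamma\delta^2/(2c)$. Using $\delta=o(\varepsilon)$ again,
$$\mathbb E\Phi_{t+1}^2\le(1-c\gamma_t\varepsilon_t)\,\mathbb E\Phi_t^2+C\gamma_t\varepsilon_t\delta_t .$$
As $g+e<1$, Chung's lemma (Lemma 4 in Appendix D) gives $\mathbb E\Phi_t^2=O(\delta_t)$.

**Step 4. Convergence rate of $\mathbb E\Phi$.** We have $\min\{\Phi,1\}\ge\Phi-\Phi^2$. So (7), (8) and Step 3 imply, for large $t$,
$$\mathbb E\Phi_{t+1}\le(1-c\gamma_t)\,\mathbb E\Phi_t+C\gamma_t\delta_t .$$
Lemma 4 gives $\mathbb E\Phi_t=O(\delta_t)$, and $V\le2\Phi$ finishes the proof. ∎

Theorem 1 of [1] is a special case.

**Corollary 1.** *Suppose that Assumptions 1–4 hold and that $g,e,s>0$ satisfy $s+g>1$, $g+e<1$ and $g>1/2$. Put $h=\min\{2-g-e,\ g+s,\ 2g\}$. Then the v-GNE $a^*$ exists, is unique, and*
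$$\mathbb E\|\mu(t)-a^*\|^2=O\big(t^{-\min\{2e,\,g\}}\big)=O\big(t^{-\min\{2e,\,h-g\}}\big).$$

*Proof.* The conditions give $e<1-g<\min\{g,s\}$. Theorem 1 therefore applies with $\kappa=\min\{2e,g\}$. Finally, $h-g\le g$. ∎

**Remark 2.** The choice $g=4/7$, $e=2/7$, $s\ge4/7$ gives the rate $O(t^{-4/7})$ of [1, Corollary 1]. The term $2-g-e$ in $h$ comes from the motion of the regularized solutions and has no counterpart in our proof. Taking any $g\in(1/2,2/3)$ with $e=g/2$ and $s\ge g$ gives the rate $O(t^{-g})$.

## V. Example

This example supports Remark 1 and is not used in the proof. Take two players with scalar actions, $K=0$, $l=1$, and
$$J^i(a)=\tfrac12(a^i)^2+\phi(a^{3-i}),\qquad \phi(u)=u^2\sin u .$$
Assumptions 1–3 hold, $J^i(a)=O(\|a\|^2)$, the map $M(a)=a$ is Lipschitz, and $a^*=0$. Only the linear growth of $\nabla J^i$ fails. We show that (2) can diverge for $\gamma_t=\sigma_t=t^{-4/7}$ and $\varepsilon_t=t^{-2/7}$.

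For a standard Gaussian scalar $\omega$ and $0<\sigma\le1$,
$$\operatorname{Var}\sin(u+\sigma\omega)=\tfrac12\big(1-\exp(-\sigma^2)\big)\big(1+\exp(-\sigma^2)\cos2u\big)\ge\sigma^4/8 .$$
The difference $\phi(u+\sigma\omega)-u^2\sin(u+\sigma\omega)$ has second moment at most $4u^2+3$. Hence
$$\operatorname{Var}\phi(u+\sigma\omega)\ge\sigma^4u^4/16-4u^2-3 .$$
Given the past and $\xi^i(t)$, the variance of $\mu^i(t+1)$ equals $\xi^i(t)^2$ times this variance at $u=\mu^{3-i}(t)$. Let $B_t=\mathbb E\|\mu(t)\|^2$. Summing over both players and using Jensen's inequality and $\sigma_t^4\ge t^{-3}$, we find
$$B_{t+1}\ge\frac{B_t^2}{32t^3}-4B_t-6 .$$
If $B_t\ge1000t^3$, then $B_{t+1}\ge8B_t\ge1000(t+1)^3$. Thus $\mathbb E\|\mu(t)-a^*\|^2\to\infty$ whenever $\|\mu(1)\|^2\ge1000$.

## VI. Conclusion

One fixed Lyapunov function proves the rate of [1] for arbitrary constraint matrices and possibly non-unique multipliers. It also sharpens the exponent to $\min\{2e,g\}$ and gives the same rate for the squared distance of the dual iterate to $\Lambda$. Identity (5) relies on the primal update being unprojected, so the locally constrained setting of [2] would need a further argument.

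## Appendix

### A. Proof of Lemma 1

A variational inequality with a continuous strongly monotone map on a nonempty closed convex set has exactly one solution [9, Theorem 2.3.3]. This solution $a^*$ minimizes $\langle M(a^*),\cdot\rangle$ over $\mathcal C$, so linear programming duality gives $\Lambda\neq\emptyset$. Every $\lambda\in\Lambda$ satisfies $\langle\lambda,l-K\hat a\rangle=\langle M(a^*),\hat a-a^*\rangle$. Since $l-K\hat a>0$ and $\lambda\ge0$, the set $\Lambda$ is bounded.

Hoffman's bound [8] states that for a nonempty polyhedron $P=\{u:A_1u\le b_1,\ A_2u=b_2\}$ there is $H<\infty$ with
$$\operatorname{dist}(u,P)\le H\big(\|(A_1u-b_1)_+\|+\|A_2u-b_2\|\big)\quad\text{for all }u,$$
where $(\cdot)_+$ is the coordinatewise positive part. Apply it to $P=\Lambda$ and $u=\lambda\ge0$. ∎

### B. Proof of Lemma 2

Since $\nu\le L$, we have $\eta\|K\|\le1$. Thus $\eta|\langle x,v\rangle|\le\|x\|\|y\|\le V/2$, and
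$$V/2\le\Phi\le3V/2+\eta\rho .$$
Let $R=\|x\|^2+\|v\|^2+\rho$. Then $\Phi\le C(R+\|y\|^2)$, so $\varepsilon\Phi\le C(R+\varepsilon\|y\|^2)$. If $R\le1$, then $\rho^2\le\rho$, and (1) gives $\|y\|^2\le CR$ and hence $\Phi\le CR$. If $R>1$, then $\min\{\Phi,1\}\le R$. In both cases $\min\{\Phi,1\}\le CR$. ∎

### C. Proof of Lemma 3

Boundedness of $\Lambda$ gives $\|\mu\|+\|\lambda\|\le C\sqrt{1+V}$. By the mean value theorem and Assumption 4,
$$\|m\|\le C\big(1+\|\mu\|+\|\lambda\|+\sigma\|\xi\|\big)\|\xi\|^2\le C\zeta ,$$
and (3) gives $\|q\|\le C\zeta$. Hence $\sqrt{1+V^+}\le C\zeta$, and all moments are finite by induction on $t$.

Gaussian integration by parts, as in [10], gives $\mathbb E_tm^i=\mathbb E_t\nabla_{a^i}U^i(\mu+\sigma\xi,\lambda)$. Therefore
$$\mathbb E_tm=\mathbb E_tM(\mu+\sigma\xi)+K^\top\lambda=M(\mu)-M(a^*)+v+b,$$
where $b=\mathbb E_tM(\mu+\sigma\xi)-M(\mu)$ has norm at most $L\sqrt D\,\sigma$. ∎

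### D. Chung's Lemma

We include a proof of the form of the lemma from [11] that we use.

**Lemma 4.** *Let $0<\alpha<1$ and $\beta,c,C>0$. If a nonnegative real sequence satisfies $u_{t+1}\le(1-ct^{-\alpha})u_t+Ct^{-\alpha-\beta}$ for large $t$, then $u_t=O(t^{-\beta})$.*

*Proof.* Choose $t_0$ so that, for $t\ge t_0$, the recursion holds and $2\beta/t\le ct^{-\alpha}\le1$. Choose $A\ge2C/c$ with $u_{t_0}\le At_0^{-\beta}$. If $u_t\le At^{-\beta}$ for some $t\ge t_0$, then
$$u_{t+1}\le At^{-\beta}\big(1-\tfrac c2t^{-\alpha}\big)\le At^{-\beta}(1-\beta/t)\le A(t+1)^{-\beta}.$$
The claim follows by induction. ∎
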